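\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\tu}{\tilde{u}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Minimax Rates for Inverse Linear-Quadratic Tracking,\\ Uniformly in the Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

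\begin{abstract}
Inverse optimal control (IOC) recovers a cost function from demonstrations. For linear-quadratic tracking, convex estimators of the state weight are known to be consistent when the horizon is bounded, the noise covariances are known, and the number $M$ of trials grows. We construct a convex estimator that needs no noise covariances, and bound its error for every $M\ge1$ with constants that do not depend on the horizons. We assume a known controllable system with invertible state matrix and full-rank input matrix, a coercive cost with unit control weight, bounded references and bounded fourth moments. The process noise must excite the input directions, the observation noise must have known finite memory, and a fixed fraction of the trials must exceed a short minimal length. The expected error is $O((M+\Lambda)^{-1/2})$, where, for an underactuated system, $\Lambda$ is an explicit measure of how much the references violate the dynamics. For Gaussian process noise we prove a matching minimax lower bound, and also show that the estimator has the optimal rate for every linear functional of the weight. Uniformly consistent estimation is then possible if and only if $M+\Lambda\to\infty$. In particular, one long trial suffices for a suitable reference, whereas no bounded number of trials suffices for an underactuated system with dynamically feasible references.
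\end{abstract}

\section{Introduction}

A cost function that reproduces skilled behavior is hard to write down by hand. Inverse optimal control (IOC), which goes back to Kalman \cite{kalman}, infers it from demonstrations. For the discrete-time finite-horizon linear-quadratic regulator, identifiability of the state weight was established in \cite{zuh}. Zhang, Ringh, Jiang, Li and Hu \cite{source} treated tracking with a random horizon. They proved that an estimator defined by a semidefinite program is consistent as the number $M$ of trials grows. Their theorem assumes a fixed maximal horizon, exact state measurements, a known process noise covariance and persistently exciting initial states. Zhang and Ringh \cite{indef} extended it to indefinite weights and observation noise, with both covariances known. For a constant unknown target and an unknown control weight, Li et al.\ \cite{li} obtained an error bound of order $M^{-1/2}$ at a fixed horizon. They need no noise covariances, but they use measured controls. For entropy-regularized experts with bounded features, Schlaginhaufen and Kamgarpour \cite{fast} proved finite-sample bounds in a Hessian norm, with a nearly matching lower bound for deterministic dynamics.

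In all these results, accuracy comes from repeating the task. They do not determine what a longer trial is worth, or how the reference should be chosen. These questions are delicate. Far from the terminal time the optimal feedback is almost stationary, and the stationary feedback of an underactuated system does not determine a positive definite weight \cite{average}.

This paper answers both questions under the assumptions of Section~\ref{sec:problem}. We define a norm $\|\cdot\|_{\cI}$ that is computed from the system, the horizons and the references alone. We then give a convex least-squares estimator whose expected error in this norm is bounded by a constant, independently of $M$ and of the horizons (Theorem~\ref{thm:upper}). It uses noisy states only, and needs neither noise covariances nor a bound on the weight. For Gaussian process noise, no estimator improves on it by more than a constant factor in the minimax sense, in any direction (Theorem~\ref{thm:lower}). This yields a necessary and sufficient condition for uniform consistency (Theorem~\ref{thm:consistency}). Consistency under the hypotheses of \cite[Thm.~2]{source} is a special case (Corollary~\ref{cor:random}).

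The estimator applies lagged instruments to an Euler equation, a classical idea in econometrics \cite{kennan,hansen}. The new elements are a choice of instruments and weights that is rate-optimal uniformly in the horizon, and the explicit determination of that rate.

\textit{Notations:} $\mS^n$ is the space of symmetric $n\times n$ matrices, and $\mS^n_+$ is its positive semidefinite cone. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudo-inverse. Empty sums are zero. The relation $a\asymp a'$ means $ca'\le a\le Ca'$, with constants as specified at the end of Section~\ref{sec:problem}.

\section{Problem formulation}\label{sec:problem}

We observe $M\ge1$ trials. As in \cite{source}, they are aligned at a common terminal time $\nu$. Trial $i$ has horizon $N_i\in\{1,\dots,\nu\}$, starts at time $s_i=\nu-N_i+1$, and has a known reference $r^i_t\in\mR^n$. The total number of samples is $T=\sum_iN_i$. We drop the index $i$ when only one trial is discussed. The agent sees its state and solves
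\begin{equation}\label{eq:forward}
\min\ \mE\Big[\frac12\sum_{t=s}^{\nu}(x_t-r_t)^\top\bar Q(x_t-r_t)+\frac12\sum_{t=s}^{\nu-1}\|u_t\|^2\Big]
\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+w_t,
\end{equation}
where $u_t\in\mR^m$. The IOC problem is to estimate $\bar Q$ from the measurements $y_t=x_t+v_t$, $s\le t\le\nu$. The horizons are observed, so we treat them as fixed. Random horizons are covered by conditioning.

\begin{assumption}[System dynamics]\label{ass:system}
The pair $(A,B)$ is known and controllable, $A$ is invertible, and $\operatorname{rank}B=m$.
\end{assumption}

By pole placement, we can fix a matrix $F$ and an integer $\kappa\le n$ such that $A_F:=A+BF$ satisfies $A_F^\kappa=0$. Put $G_j:=A_F^{j-1}B$, so that $G_j=0$ for $j>\kappa$. Feedback does not change the set of states reachable in a given number of steps. Hence both $[G_1,\dots,G_\kappa]$ and $[B,\dots,A^{\kappa-1}B]$ have rank $n$.

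\begin{assumption}[Coercive cost]\label{ass:cost}
For some possibly unknown $\mu,\varphi>0$, the weight $\bar Q$ belongs to the set $\cQ$ of all $Q\in\mS^n$ such that $\|Q\|_F\le\varphi$ and
\begin{equation}\label{eq:coercive}
\sum_{l=0}^{k-1}\big(\tx_{l+1}^\top Q\tx_{l+1}+\|\tu_l\|^2\big)\ge\mu\sum_{l=0}^{k-1}\big(\|\tx_{l+1}\|^2+\|\tu_l\|^2\big)
\end{equation}
whenever $k<\nu$, $\tx_0=0$ and $\tx_{l+1}=A\tx_l+B\tu_l$.
\end{assumption}

For fixed $\nu$ and small $\mu$, every $Q\in\mS^n_+$ satisfies \eqref{eq:coercive}, so $\cQ$ contains the parameter set of \cite{source}. If $Q\succeq\mu I$ and $\mu\le1$, then \eqref{eq:coercive} holds for every $\nu$. Indefinite weights are allowed.

\begin{assumption}[Noise and references]\label{ass:noise}
The trials are independent. Within a trial, $x_s,w_s,\dots,w_{\nu-1}$ and the sequence $(v_t)_t$ are mutually independent, and $\mE w_t=\mE v_t=0$. There is a known integer $\ell\ge0$ such that $(v_\tau)_{\tau\le t-\ell}$ is independent of $(v_\tau)_{\tau\ge t}$ for every $t$. Finally, $\|r_t\|$, $\mE\|x_s\|^4$, $\mE\|w_t\|^4$ and $\mE\|v_t\|^4$ are at most a constant $b$.
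\end{assumption}

Thus $\ell=0$ means exact measurements, $\ell=1$ means independent measurement errors, and larger $\ell$ allows colored errors. All distributions are unknown and may vary with $i$ and $t$.

\begin{assumption}[Excitation]\label{ass:excitation}
There are $\sigma,p>0$ such that $\cov(w^i_t)\succeq\sigma^2BB^\top$ for all $i,t$, and at least $pM$ trials are \emph{informative}. Trial $i$ is informative if
\[
\text{(a) } N_i\ge\kappa+\ell+1\text{ and }\cov(x^i_{s_i})\succeq\sigma^2I,
\qquad\text{or}\qquad
\text{(b) } N_i\ge2\kappa+\ell+1.
\]
\end{assumption}

Case (b) allows deterministic initial states. Throughout, $c,C>0$ and $\lambda\in(0,1)$ are constants that depend only on $(A,B,F,\kappa,\ell,\mu,\varphi,b,\sigma,p)$, and $c,C$ may change from line to line. \emph{Given these quantities, they do not depend on $M$, $\nu$, the horizons or the references.}

\section{Main results}

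For $Q\in\cQ$, the noise-free version of \eqref{eq:forward} with weight $Q$ is strictly convex from any time $t$ and state $x$. We call its solution the \emph{plan from $(t,x)$}. By dynamic programming, plans are generated by an affine feedback $\pi^Q_t$ whose linear part is $-K_t$, where
\[
K_t=(I+B^\top P_{t+1}B)^{-1}B^\top P_{t+1}A,\qquad \Phi_t:=A-BK_t,\qquad P_t=Q+K_t^\top K_t+\Phi_t^\top P_{t+1}\Phi_t,
\]
and $P_\nu=Q$. The same feedback is optimal with noise \cite[Sec.~4.1]{bertsekas}. Unless stated otherwise, these objects refer to $\bar Q$. Write $\Phi(\tau,t)=\Phi_{\tau-1}\cdots\Phi_t$ and $\Phi(t,t)=I$. Then, for $s\le t\le\tau\le\nu$,
\begin{equation}\label{eq:state}
x_\tau=\mE x_\tau+\Phi(\tau,t)(x_t-\mE x_t)+\sum_{q=t}^{\tau-1}\Phi(\tau,q+1)w_q .
\end{equation}
Let $\cF_t$ be generated by $x_s$, $(w_\tau)_{\tau<t}$ and $(v_\tau)_{\tau\le t}$. Since the feedback is affine, the conditional means of the future states and controls given $\cF_t$ form the plan from $(t,x_t)$.

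Parametrize a noise-free trajectory $(\tx,\tu)$ with given initial state by $\zeta_t=\tu_t-F\tx_t$, and put $\tu_\nu=0$. A change $e$ in $\zeta_t$ changes $\tu_t$ by $e$, $\tx_{t+j}$ by $G_je$, and each later control $\tu_{t+j}$ by $FG_je$. The gradient of the cost with respect to $\zeta_t$ is therefore
\begin{equation}\label{eq:gradient}
\tu_t+\sum_{j=1}^{\nu-t}G_j^\top\big(Q(\tx_{t+j}-r_{t+j})+F^\top\tu_{t+j}\big).
\end{equation}
It vanishes along plans for $Q$. Its empirical counterpart is the residual
\[
\rho_t(Q):=a_t+\sum_{j=1}^{\nu-t}G_j^\top\big(Q(y_{t+j}-r_{t+j})+F^\top a_{t+j}\big),
\]
where $a_t:=B^\dagger(y_{t+1}-Ay_t)$ for $t<\nu$, and $a_\nu:=0$. For $t\in\cT_i:=\{s_i+\ell,\dots,\nu-1\}$ we use the instrument
\[
z_t:=\Big[y_{t-\ell}^\top,\ r_{t-\ell+1}^\top,\ \tfrac12r_{t-\ell+2}^\top,\ \dots,\ \tfrac1{\nu-1}r_{t-\ell+\nu-1}^\top\Big]^\top,\qquad r_\tau:=0\ \text{ for }\tau>\nu .
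\]
Next, for $\Delta\in\mS^n$ define
\[
\Pi(\Delta):=\sum_{j=0}^{\kappa-1}(A_F^\top)^j\Delta A_F^j,\qquad
\alpha(\Delta):=B^\top\Pi(\Delta),\qquad
\beta^i_t(\Delta):=\sum_{j=1}^{\nu-t}G_j^\top\Delta r^i_{t+j}.
\]
The \emph{information norm} of the experiment and its dual are given by
\begin{equation}\label{eq:norm}
\|\Delta\|_{\cI}^2:=M\|\Delta\|_F^2+T\|\alpha(\Delta)\|_F^2+\sum_{i=1}^M\sum_{t=s_i}^{\nu-1}\|\beta^i_t(\Delta)\|^2,
\qquad
\|L\|_*:=\max_{\|\Delta\|_{\cI}=1}\tr(L\Delta).
\end{equation}
The contribution of trial $i$ is $\cI_i(\Delta):=\|\Delta\|_F^2+N_i\|\alpha(\Delta)\|_F^2+\sum_t\|\beta_t^i(\Delta)\|^2$. As the references are bounded,
\begin{equation}\label{eq:crude}
\cI_i(\Delta)\le CN_i\|\Delta\|_F^2,\qquad M\|\Delta\|_F^2\le\|\Delta\|_{\cI}^2\le CT\|\Delta\|_F^2 .
\end{equation}

Let $\{E_q\}$ be a basis of $\mS^n$ that is orthonormal for $\|\cdot\|_{\cI}$. Let $\hat\psi(Q)$ be the vector of all entries of
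\begin{subequations}\label{eq:moments}
\begin{align}
&\frac1{\sqrt T}\sum_{i}\sum_{t\in\cT_i}\rho^i_t(Q)z_t^{i\top},\label{eq:m1}\\
&\frac1{(\nu-t)\sqrt M}\sum_{i:\,t\in\cT_i}\rho^i_t(Q)z_t^{i\top},&&t=\ell+1,\dots,\nu-1,\label{eq:m2}\\
&\sum_i\sum_{t\in\cT_i}\beta^i_t(E_q)^\top\rho^i_t(Q),&&q=1,\dots,n(n+1)/2.\label{eq:m3}
\end{align}
\end{subequations}
The three groups capture the stationary feedback, the terminal transient and the response to the references, respectively. The estimator is
\begin{equation}\label{eq:estimator}
\hat Q:=\argmin_{Q\in\mathcal C}\ \|\hat\psi(Q)\|^2+\|Q\|_F^2,
\end{equation}
where $\mathcal C\subset\mS^n$ is any closed convex set containing $\bar Q$. Since $\hat\psi$ is affine, the objective is a strongly convex quadratic in $n(n+1)/2$ variables. For $\mathcal C=\mS^n$, the estimate is found by solving one linear system.

The analysis begins with three lemmas. The first uses polynomial approximation of the inverse of a banded matrix, an idea of Demko, Moss and Smith \cite{demko}. Consider a plan with $k<\nu$ steps. Let $\xi_0$ be its initial state and $\xi_j=r_{\nu-k+j}$ for $1\le j\le k$. Write its states as $\tx_{\nu-k+l}=\sum_jS^k_{lj}\xi_j$, with $S^k_{lj}=0$ for $j>k$. Let $H_k$ be the Hessian of the cost with respect to $\zeta$.

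\begin{lemma}\label{lem:local}
Under Assumptions~\ref{ass:system}--\ref{ass:noise}, for every weight in $\cQ$ and all $l\le k\le k'<\nu$,
\begin{equation}\label{eq:decay}
\|S^k_{lj}\|\le C\lambda^{|l-j|},\qquad \|S^k_{lj}-S^{k'}_{lj}\|\le C\lambda^{k-l},
\end{equation}
and the $(l,j)$ block of $H_k^{-1}$ has norm at most $C\lambda^{|l-j|}$. Moreover, $\|\Phi(\tau,t)\|\le C\lambda^{\tau-t}$, $\|\Phi_t^{-1}\|\le C$ and $\mE\|x_t\|^4\le C$. All states of the plan from $(t,x)$ have norm at most $C(1+\|x\|)$.
\end{lemma}

\begin{proof}
Shift time so that the plan starts at $0$. Then $\tx_l=A_F^l\xi_0+\sum_{j<l}G_{l-j}\zeta_j$, and the gradient \eqref{eq:gradient} has the form $H_k\zeta+J_k\xi$. Since $A_F^\kappa=0$, the $(l,j)$ blocks of $H_k$ and $J_k$ are bounded by $C$ and vanish for $|l-j|>\kappa$. Block row $l$ is the same for all $k>l+\kappa$. In particular $\|H_k\|,\|J_k\|\le C$, while \eqref{eq:coercive} gives $H_k\succeq\mu(1+\|F\|^2)^{-1}I$. Hence $\|I-\gamma H_k\|\le\theta$ for constants $\gamma>0$ and $\theta\in(0,1)$.

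Replace $H_k^{-1}=\gamma\sum_{j\ge0}(I-\gamma H_k)^j$ by the first $q\ge0$ terms of the series. The plan is given by $\zeta=-H_k^{-1}J_k\xi$, so this changes both $H_k^{-1}$ and the map $\xi\mapsto\tx$ by at most $C\theta^q$ in operator norm. The truncated inverse has bandwidth at most $q\kappa$. The truncated $\tx_l$ involves only those $\xi_j$ with $|l-j|\le(q+1)\kappa$, and it is the same linear function for all $k\ge l+q\kappa$. For each of the first three bounds, take the largest $q$ for which these properties make the truncated block or difference vanish. This gives the bound with $\lambda=\theta^{1/\kappa}$. If there is no such $q$, then $|l-j|\le\kappa$ and boundedness suffices.

The bounds on plans and on $\Phi(t+l,t)=S^{\nu-t}_{l0}$ follow from \eqref{eq:decay}. The means $\mE x_t$ form a plan, so \eqref{eq:state} and Minkowski's inequality bound the fourth moments. Finally, $K_t=B^\dagger(A-\Phi_t)$ is bounded, and unrolling the recursion for $P_t$ gives $\|P_t\|\le C$. The definition of $K_t$ gives $(I+BB^\top P_{t+1})\Phi_t=A$. Thus $\Phi_t^{-1}=A^{-1}(I+BB^\top P_{t+1})$ is bounded.
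\end{proof}

\begin{lemma}\label{lem:excitation}
Under Assumptions~\ref{ass:system}--\ref{ass:excitation}, $\cov(x_t)\succeq cI$ for $s+\kappa\le t\le\nu$. If $\cov(x_s)\succeq\sigma^2I$, the same holds for $s\le t\le\nu$.
\end{lemma}

\begin{proof}
Let $t\ge s+\kappa$ and $e\in\mR^n$. By \eqref{eq:state}, $e^\top\cov(x_t)e\ge\sigma^2\sum_{j=0}^{\kappa-1}\|e^\top\Phi(t,t-j)B\|^2$. Induction on $j$ gives
\[
A^j=\Phi(t,t-j)+\sum_{l=0}^{j-1}\Phi(t,t-l)BK_{t-l-1}A^{j-l-1}.
\]
Hence $c\|e\|^2\le\sum_{j=0}^{\kappa-1}\|e^\top A^jB\|^2\le Ce^\top\cov(x_t)e$. For $t<s+\kappa$, use $\cov(x_t)\succeq\Phi(t,s)\cov(x_s)\Phi(t,s)^\top$ and $\|\Phi(t,s)^{-1}\|\le C$.
\end{proof}

For a given $\Delta\in\mS^n$ and $t\le\nu$, define
\[
\Pi_t:=\sum_{j=0}^{\nu-t}(A_F^\top)^j\Delta A_F^j,\qquad
Y_t:=\sum_{j=0}^{\nu-t}(A_F^\top)^j\Delta\Phi(t+j,t).
\]
Put $\alpha_t:=B^\top\Pi_{t+1}$ and $W_t:=B^\top Y_{t+1}$ for $t<\nu$, and $\alpha_t=W_t=0$ for $t\ge\nu$. Then $\|\alpha_t\|\le C\|\Delta\|_F$, and $\alpha_t=\alpha(\Delta)$ for $t\le\nu-\kappa$. Consequently, $\bar\alpha_t:=\sum_{l=0}^{\kappa-1}\|\alpha_{t+l}\|$ satisfies
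\begin{equation}\label{eq:alphabar}
\sum_{t=s_i}^{\nu-1}\bar\alpha_t^2\le C\big(\|\Delta\|_F^2+N_i\|\alpha(\Delta)\|_F^2\big).
\end{equation}

\begin{lemma}\label{lem:algebra}
Let Assumptions~\ref{ass:system}--\ref{ass:noise} hold. Along any noise-free trajectory,
\begin{equation}\label{eq:identity}
\sum_{j=1}^{\nu-t}G_j^\top\Delta\tx_{t+j}=\alpha_t\tx_{t+1}+\sum_{l=1}^{\min(\kappa,\nu-t)-1}G_{l+1}^\top\alpha_{t+l}^\top B^\dagger(\tx_{t+l+1}-A_F\tx_{t+l}).
\end{equation}
Moreover, for $1\le t_0\le\nu-\kappa$,
\begin{equation}\label{eq:Wlower}
\sum_{t\ge t_0}\|W_t\|^2\ge c\big(\|\Delta\|_F^2+(\nu-t_0)\|\alpha(\Delta)\|_F^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Insert $\tx_{t+j}=A_F^{j-1}\tx_{t+1}+\sum_{l=1}^{j-1}G_{j-l}\zeta_{t+l}$ in the left side of \eqref{eq:identity}. The coefficient of $\tx_{t+1}$ is $\alpha_t$. That of $\zeta_{t+l}$ is $\sum_{j=l+1}^{\nu-t}G_j^\top\Delta G_{j-l}=G_{l+1}^\top\Pi_{t+l+1}B$. Since $B\zeta_\tau=\tx_{\tau+1}-A_F\tx_\tau$, this proves \eqref{eq:identity}.

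To prove \eqref{eq:Wlower}, we bound $\alpha_t$ in terms of $\omega_t:=\sum_{j\ge0}\lambda^j\|W_{t+j}\|$. Note that $\omega_{t+1}\le\omega_t/\lambda$. Write $\Phi_t=A_F+BZ_t$, where $Z_t=-K_t-F$ is bounded, and introduce the symmetric matrix $D_t:=\sum_{j=0}^{\nu-t}\Phi(t+j,t)^\top\Delta\Phi(t+j,t)$. We have $D_\nu=Y_\nu=\Pi_\nu=\Delta$ and
\begin{align*}
D_t-Y_t&=\Phi_t^\top(D_{t+1}-Y_{t+1})\Phi_t+Z_t^\top W_t\Phi_t,\\
Y_t-\Pi_t&=A_F^\top(Y_{t+1}-\Pi_{t+1})A_F+A_F^\top Y_{t+1}BZ_t .
\end{align*}
The first recursion and Lemma~\ref{lem:local} give $\|D_t-Y_t\|\le C\omega_t$. As $D_t$ is symmetric, $\|Y_t-Y_t^\top\|\le C\omega_t$, and so
\[
\|Y_{t+1}B\|\le\|W_t\|+\|(Y_{t+1}-Y_{t+1}^\top)B\|\le C\omega_t .
\]
The second recursion terminates after $\kappa$ steps because $A_F^\kappa=0$. It gives $\|Y_t-\Pi_t\|\le C\omega_t$, and hence $\|\alpha_t\|\le C\omega_t$. By Young's convolution inequality,
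\begin{equation}\label{eq:young}
\sum_{t\ge t_0}\|\alpha_t\|^2\le C\sum_{t\ge t_0}\|W_t\|^2 .
\end{equation}

The last step follows the identifiability argument of \cite[Thm.~2.1]{zuh}. Suppose that $\alpha_{\nu-1}=\dots=\alpha_{\nu-\kappa}=0$. Then $\Pi_{t+1}B=0$ for $\nu-\kappa\le t<\nu$, and for these $t$ we get $\Pi_t=\Delta+A_F^\top\Pi_{t+1}A_F=\Delta+A^\top\Pi_{t+1}A$. Taking successive differences gives $B^\top(A^\top)^j\Delta A^j=0$ for $0\le j<\kappa$. Since $A$ is invertible, $\Delta[B,\dots,A^{\kappa-1}B]=0$, so $\Delta=0$. Thus the linear map $\Delta\mapsto(\alpha_{\nu-1},\dots,\alpha_{\nu-\kappa})$, which does not depend on $\nu$, is injective. The last $\kappa$ terms on the left of \eqref{eq:young} therefore sum to at least $c(\|\Delta\|_F^2+\kappa\|\alpha(\Delta)\|_F^2)$. Each earlier term equals $\|\alpha(\Delta)\|^2$.
\end{proof}

We can now show that the expected moments $\psi(Q):=\mE\hat\psi(Q)$ separate $\bar Q$ from every other symmetric matrix, at the scale of the information norm.

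\begin{theorem}\label{thm:separation}
Under Assumptions~\ref{ass:system}--\ref{ass:excitation}, $\psi(\bar Q)=0$ and $\|\psi(Q)\|\ge c\|Q-\bar Q\|_{\cI}$ for all $Q\in\mS^n$.
\end{theorem}

\begin{proof}
Put $\Delta=Q-\bar Q$. For $t\in\cT_i$, let $\tx$ be the plan from $(t-\ell,x_{t-\ell})$. The residual $\rho_t$ involves $v_\tau$ only for $\tau\ge t$, and \eqref{eq:gradient} with weight $\bar Q$ vanishes along $\tx$. Hence
\begin{equation}\label{eq:g}
g_t:=\mE[\rho_t(Q)\mid\cF_{t-\ell}]=f_t-\beta_t(\Delta),\qquad f_t:=\sum_{j=1}^{\nu-t}G_j^\top\Delta\tx_{t+j}.
\end{equation}
As $z_t$ is $\cF_{t-\ell}$-measurable, $\psi(\bar Q)=0$. Let $V:=\sum_i\sum_{t\in\cT_i}\mE\|g^i_t\|^2$. The theorem follows once we show that i) $V\ge c\|\Delta\|_{\cI}^2$, and ii) $V\le C\|\Delta\|_{\cI}\|\psi(Q)\|$.

i) Consider an informative trial. Put $t_0=s+\ell$ in case (a), and $t_0=s+\kappa+\ell$ otherwise. In both cases $t_0\le\nu-\kappa$ and $\nu-t_0\ge N_i-\kappa-\ell-1$. The vector $g_t$ is affine in $x_{t-\ell}$, with linear part $W_t\Phi(t+1,t-\ell)$. By Lemmas~\ref{lem:local} and~\ref{lem:excitation}, $\mE\|g_t\|^2\ge\tr\cov(g_t)\ge c\|W_t\|^2$ for $t\ge t_0$. Thus \eqref{eq:Wlower} gives
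\[
\|\Delta\|_F^2+N_i\|\alpha(\Delta)\|_F^2\le C\sum_{t\in\cT_i}\mE\|g_t\|^2 .
\]
By \eqref{eq:identity} and Lemma~\ref{lem:local}, $\mE\|f_t\|^2\le C\bar\alpha_t^2$. Hence $\|\beta_t(\Delta)\|^2\le2\mE\|g_t\|^2+C\bar\alpha_t^2$ for $t\in\cT_i$. The $\ell$ earlier values of $\|\beta_t(\Delta)\|^2$ are at most $C\|\Delta\|_F^2$. With \eqref{eq:alphabar}, we obtain $\cI_i(\Delta)\le C\sum_{t\in\cT_i}\mE\|g_t\|^2$.

Summing over the informative trials bounds their total contribution by $CV$, and also gives $pM\|\Delta\|_F^2\le CV$. Any other trial has $N_i\le2\kappa+\ell$, so it contributes at most $C\|\Delta\|_F^2$ by \eqref{eq:crude}. This proves i).

ii) Let $z^0_t$ be $z_t$ with $y_{t-\ell}$ replaced by $x_{t-\ell}$, and let $k=\nu-t+\ell$. Then $\tx_{t-\ell+l}=R^k_lz_t^0$, where
\[
R^k_l:=\big[S^k_{l0},\ S^k_{l1},\ 2S^k_{l2},\ \dots,\ (\nu-1)S^k_{l,\nu-1}\big].
\]
The two bounds in \eqref{eq:decay} together give $\|S^k_{lj}-S^{k'}_{lj}\|^2\le C\lambda^{|l-j|}\lambda^{k-l}$. Therefore
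\begin{equation}\label{eq:R}
\|R^k_l\|_F\le C,\qquad\|R^k_l-R^{k'}_l\|_F^2\le C\lambda^k,\qquad l\le\min(k,\kappa+\ell),\quad k\le k'<\nu.
\end{equation}
Substituting in \eqref{eq:identity} gives $f_t=\Theta_tz^0_t$. The matrix $\Theta_t$ is defined for $\ell<t<\nu$, is the same for all trials, and satisfies $\|\Theta_t\|_F\le C\|\Delta\|_F$. For $t\le\nu-2\kappa$, all the $\alpha_{t+l}$ in \eqref{eq:identity} equal $\alpha(\Delta)$. Set $\Theta=\Theta_{\ell+1}$ if $\ell+1\le\nu-2\kappa$, and $\Theta=0$ otherwise. By \eqref{eq:R},
\begin{equation}\label{eq:Theta}
\|\Theta\|_F\le C\|\alpha(\Delta)\|_F,\qquad\|\Theta_t-\Theta\|_F^2\le C\lambda^{\nu-t}\|\Delta\|_F^2 .
\end{equation}
For $t>\nu-2\kappa$, the second bound holds simply because $\lambda^{\nu-t}\ge\lambda^{2\kappa}$.

Now put $h_t:=\Theta_tz_t-\beta_t(\Delta)$, which is $\cF_{t-\ell}$-measurable. The difference $h_t-g_t$ is linear in $v_{t-\ell}$, so it is centered and independent of $g_t$. Hence $\mE[h_t^\top\rho_t(Q)]=\mE[h_t^\top g_t]=\mE\|g_t\|^2$. Split
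\[
h_t=\Theta z_t+(\Theta_t-\Theta)z_t-\beta_t(\Delta),
\]
sum over $i$ and $t$, and pair the three parts with the expectations of \eqref{eq:m1}, \eqref{eq:m2} and \eqref{eq:m3}. The Cauchy--Schwarz inequality gives
\[
V\le\Big(\sqrt T\|\Theta\|_F+\Big(M\sum_t(\nu-t)^2\|\Theta_t-\Theta\|_F^2\Big)^{1/2}+\|\Delta\|_{\cI}\Big)\|\psi(Q)\| .
\]
By \eqref{eq:Theta}, the first factor is at most $C\|\Delta\|_{\cI}$. This proves ii).
\end{proof}

It remains to control the sampling error. Although the dimension of $\hat\psi$ grows with $\nu$, the weights keep its total variance bounded.

\begin{lemma}\label{lem:variance}
Under Assumptions~\ref{ass:system}--\ref{ass:noise}, $\mE\|\hat\psi(Q)-\psi(Q)\|^2\le C(1+\|Q\|_F)^2$ for every $Q\in\mS^n$.
\end{lemma}

\begin{proof}
Put $\eta=1+\|Q\|_F$ and fix a trial. Let $X_t$ be a fixed entry of $\rho_t(Q)$ or of $\rho_t(Q)y_{t-\ell}^\top$. It depends only on the $y_q$ with $t-\ell\le q\le t+\kappa+1$, and $\mE X_t^2\le C\eta^2$ by Lemma~\ref{lem:local}.

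Suppose that $t-t'>\kappa+2\ell$, and put $\tau=t'+\kappa+1$. Then $X_{t'}$ is $\cF_\tau$-measurable. Form $X_t'$ from $X_t$ by replacing each $x_q$ with $x_q-\Phi(q,\tau)(x_\tau-\mE x_\tau)$. By \eqref{eq:state}, $X'_t$ depends only on $(w_q)_{q\ge\tau}$ and $(v_q)_{q\ge\tau+\ell}$, so it is independent of $\cF_\tau$. Lemma~\ref{lem:local} and H\"older's inequality give $(\mE|X_t-X_t'|^2)^{1/2}\le C\eta\lambda^{t-t'}$. It follows that $|\cov(X_t,X_{t'})|\le C\eta^2\lambda^{|t-t'|}$. For the remaining pairs $t,t'$, the same bound follows from $\mE X_t^2\le C\eta^2$. Hence, for any deterministic numbers $c_t$,
\[
\var\Big(\sum_tc_tX_t\Big)\le C\eta^2\sum_tc_t^2 .
\]
Variances add over trials, and the $j$th reference block of $z_t$ has norm at most $b/j$. So the entries of \eqref{eq:m1} have total variance at most $C\eta^2(1+\sum_jj^{-2})$. For \eqref{eq:m2}, the same bound holds with the extra factor $\sum_t(\nu-t)^{-2}\le2$. Each entry of \eqref{eq:m3} has variance at most $C\eta^2\sum_{i,t}\|\beta^i_t(E_q)\|^2\le C\eta^2$.
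\end{proof}

\begin{theorem}[Error bound]\label{thm:upper}
Under Assumptions~\ref{ass:system}--\ref{ass:excitation}, the estimator \eqref{eq:estimator} satisfies
\[
\mE\|\hat Q-\bar Q\|_{\cI}\le C .
\]
In particular, $\mE|\tr(L\hat Q)-\tr(L\bar Q)|\le C\|L\|_*$ for every $L\in\mS^n$. If $\|Q\|_F\le\varphi$ on $\mathcal C$, then also $\mE\|\hat Q-\bar Q\|_{\cI}^2\le C$.
\end{theorem}

\begin{proof}
Let $\mathcal W$ be the linear part of the random affine map $\hat\psi-\psi$, and let $\|\mathcal W\|$ be its operator norm on $(\mS^n,\|\cdot\|_F)$. Put $U:=(\|\hat\psi(\bar Q)\|^2+\|\bar Q\|_F^2)^{1/2}$. Apply Lemma~\ref{lem:variance} at $\bar Q$, at $0$, and at the elements of a Frobenius-orthonormal basis. Since $\psi(\bar Q)=0$, this gives $\mE U^2\le C$ and $\mE\|\mathcal W\|^2\le C$.

Let $\Delta=\hat Q-\bar Q$. Optimality gives $\|\hat\psi(\hat Q)\|\le U$ and $\|\hat Q\|_F\le U$, so $\|\Delta\|_F\le2U$. Moreover, $\psi(\hat Q)=\hat\psi(\hat Q)-\hat\psi(\bar Q)-\mathcal W\Delta$. By Theorem~\ref{thm:separation},
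\begin{equation}\label{eq:basic}
c\|\Delta\|_{\cI}\le2U+\|\mathcal W\|\,\|\Delta\|_F\le2U(1+\|\mathcal W\|).
\end{equation}
Take expectations and use the Cauchy--Schwarz inequality. For the last claim, insert $\|\Delta\|_F\le2\varphi$ in the middle expression and square.
\end{proof}

Next, we show that this bound has the right order in every direction. The proof uses Le Cam's two-point method \cite[Ch.~2]{tsybakov}.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix the references and the distributions of the initial states and noises so that Assumptions~\ref{ass:system}, \ref{ass:noise} and~\ref{ass:excitation} hold, with Gaussian $w_t^i$. Suppose that $\cQ$ contains the closed Frobenius ball $\mathcal B$ with center $Q_0$ and radius $\delta>0$. Then, for every $L\in\mS^n$ and every real-valued estimator $\hat\theta$,
\[
\sup_{Q\in\mathcal B}\mP_Q\big(|\hat\theta-\tr(LQ)|\ge c\min(1,\delta)\|L\|_*\big)\ge\frac14 .
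\]
This remains true if $\hat\theta$ may use the exact states and the fixed distributions.
\end{theorem}

\begin{proof}
Let $Q_1=Q_0+\Delta\in\mathcal B$. Fix a trial, a time $t$ and a state $x$. Let $\zeta^0$ and $\zeta^1$ parametrize the plans from $(t,x)$ for $Q_0$ and $Q_1$. The gradient of the $Q_1$-cost at $\zeta^0$ equals $H_{\nu-t}(\zeta^0-\zeta^1)$, where the Hessian is that of $Q_1$. By \eqref{eq:gradient}, its block for time $\tau$ is $\sum_jG_j^\top\Delta(\tx_{\tau+j}-r_{\tau+j})$, where $\tx$ is the plan for $Q_0$. By \eqref{eq:identity} and Lemma~\ref{lem:local}, this block has norm at most $C(1+\|x\|)(\bar\alpha_\tau+\|\beta_\tau(\Delta)\|)$. The first block of $\zeta^0-\zeta^1$ is the difference of the two controls. The decay of $H_{\nu-t}^{-1}$ therefore gives
\[
\|\pi^{Q_0}_t(x)-\pi^{Q_1}_t(x)\|\le C(1+\|x\|)\sum_{\tau=t}^{\nu-1}\lambda^{\tau-t}\big(\bar\alpha_\tau+\|\beta_\tau(\Delta)\|\big).
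\]

If $\Sigma\succeq\sigma^2BB^\top$, then $\operatorname{Im}B\subset\operatorname{Im}\Sigma$ and $B^\top\Sigma^\dagger B\preceq\sigma^{-2}I$. Two Gaussian laws with covariance $\Sigma$ whose means differ by $Be$ thus have Kullback--Leibler divergence at most $\|e\|^2/(2\sigma^2)$. By the chain rule, Lemma~\ref{lem:local}, Young's inequality and \eqref{eq:alphabar}, the laws of the states satisfy
\[
\mathrm{KL}(\mP_{Q_0}\,\|\,\mP_{Q_1})\le\frac1{2\sigma^2}\sum_i\sum_{t=s_i}^{\nu-1}\mE_{Q_0}\|\pi^{Q_0}_t(x^i_t)-\pi^{Q_1}_t(x^i_t)\|^2\le C_1\|\Delta\|_{\cI}^2
\]
for a constant $C_1$. Adjoining the independent observation noise does not change the divergence.

Put $\varepsilon=\min(\delta,(2C_1)^{-1/2})$. Choose $\Delta$ with $\|\Delta\|_{\cI}=\varepsilon$ and $\tr(L\Delta)=\varepsilon\|L\|_*$. Then $Q_1\in\mathcal B$ by \eqref{eq:crude}. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds the total variation distance by $1/2$. The events $\{|\hat\theta-\tr(LQ_j)|<\varepsilon\|L\|_*/2\}$, $j=0,1$, are disjoint. Their probabilities under $\mP_{Q_0}$ and $\mP_{Q_1}$, respectively, therefore sum to at most $3/2$. So one of them is at most $3/4$.
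\end{proof}

To obtain the error in Frobenius norm, we need the weakest direction of $\|\cdot\|_{\cI}$. Let $\mathcal P:=\{P\in\mS^n:PB=0\}$ and $d^i_t:=r^i_{t+1}-Ar^i_t$. For $m<n$ define
\begin{equation}\label{eq:Lambda}
\Lambda:=\min_{P\in\mathcal P,\ \|P\|_F=1}\ \sum_{i=1}^M\sum_{t=s_i}^{\nu-\kappa}\Big\|\sum_{j=1}^{\kappa-1}G_{j+1}^\top Pd^i_{t+j}\Big\|^2 ,
\end{equation}
and for $m=n$ put $\Lambda:=T$. Only the components of the $d^i_t$ orthogonal to $\operatorname{Im}B$ enter \eqref{eq:Lambda}. They represent reference motion that no control can produce.

\begin{theorem}[Minimax rate and statistical consistency]\label{thm:consistency}
Under Assumptions~\ref{ass:system}--\ref{ass:excitation},
\[
\mE\|\hat Q-\bar Q\|_F\le\frac{C}{\sqrt{M+\Lambda}} .
\]
Under the hypotheses of Theorem~\ref{thm:lower}, every estimator $\tilde Q$ satisfies
\[
\sup_{Q\in\mathcal B}\mP_Q\Big(\|\tilde Q-Q\|_F\ge\frac{c\min(1,\delta)}{\sqrt{M+\Lambda}}\Big)\ge\frac14 .
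\]
Consider a sequence of experiments that satisfy the latter hypotheses with the same constants and the same ball $\mathcal B$. An estimator that converges in probability uniformly on $\mathcal B$ exists if and only if $M+\Lambda\to\infty$. In that case, \eqref{eq:estimator} with $\mathcal C=\mS^n$ is such an estimator.
\end{theorem}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:weakest}
\min_{\|\Delta\|_F=1}\|\Delta\|_{\cI}^2\asymp M+\Lambda .
\end{equation}
Indeed, the upper bound then follows from Theorem~\ref{thm:upper}. The lower bound follows from Theorem~\ref{thm:lower} with $L$ a minimizer in \eqref{eq:weakest}, since $\|L\|_*\ge1/\|L\|_{\cI}$. The two bounds together give the last claims.

The map $\Pi$ is a bijection of $\mS^n$ with inverse $P\mapsto P-A_F^\top PA_F$. For $P\in\mathcal P$ we have $PA_F=PA$. Hence
\begin{equation}\label{eq:kernel}
\ker\alpha=\{\Delta_P:=P-A^\top PA\ :\ P\in\mathcal P\},
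\end{equation}
and $\|\Delta_P\|_F\asymp\|P\|_F$. These are the directions that \cite[Prop.~2.6]{average} found to be unidentifiable in the stationary regulator. Moreover, $G_j^\top\Delta_P=G_j^\top P-G_{j+1}^\top PA$. Since $G_1^\top P=0$ and $G_{\kappa+1}=0$, shifting the summation index gives
\begin{equation}\label{eq:defect}
\beta_t(\Delta_P)=\sum_{j=1}^{\kappa-1}G_{j+1}^\top Pd_{t+j},\qquad t\le\nu-\kappa .
\end{equation}
If $m<n$, a minimizer $P$ in \eqref{eq:Lambda} therefore has $\|\Delta_P\|_{\cI}^2\le CM+\Lambda$. This proves the upper estimate in \eqref{eq:weakest}. For $m=n$, it follows from \eqref{eq:crude}.

For the lower estimate, take any $\Delta$ and write $\Pi(\Delta)=P+P'$ with $P\in\mathcal P$ and $P'\perp\mathcal P$. The map $P'\mapsto B^\top P'$ is injective on $\mathcal P^\perp$. Hence $\|P'\|_F$ and $\|\Delta-\Delta_P\|_F$ are at most $C\|\alpha(\Delta)\|_F$. By \eqref{eq:defect} and \eqref{eq:crude},
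\[
\Lambda\|P\|_F^2\le\|\Delta_P\|_{\cI}^2\le2\|\Delta\|_{\cI}^2+CT\|\alpha(\Delta)\|_F^2\le C\|\Delta\|_{\cI}^2 .
\]
Since $\Lambda\le CT$, we also have $\Lambda\|P'\|_F^2\le C\|\Delta\|_{\cI}^2$. Thus $\Lambda\|\Delta\|_F^2\le C\|\Delta\|_{\cI}^2$. Together with \eqref{eq:crude}, this proves \eqref{eq:weakest}.
\end{proof}

For identically distributed trials of bounded length, second moments are enough for consistency.

\begin{corollary}[Random time horizon]\label{cor:random}
Fix $\nu$ and a reference, and let Assumptions~\ref{ass:system} and~\ref{ass:cost} hold. Let the trials be i.i.d.\ with a random horizon. Suppose that, given the horizon, Assumption~\ref{ass:noise} holds with second moments in place of fourth moments, and $\cov(w_t)\succeq\sigma^2BB^\top$. If a trial is informative with positive probability, then $\hat Q\to\bar Q$ almost surely as $M\to\infty$. If the fourth moments are finite, then also $\|\hat Q-\bar Q\|_F=O_p(M^{-1/2})$.
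\end{corollary}

\begin{proof}
Let $p$ be half the probability that a trial is informative. Almost surely, Assumption~\ref{ass:excitation} holds for all large $M$. The last claim therefore follows from Theorem~\ref{thm:upper}, applied conditionally on the horizons.

For the first claim, define $\psi$ conditionally on the horizons. Theorem~\ref{thm:separation} and \eqref{eq:basic} use only second moments. We have $T\ge M$ and $\|\beta_t(E_q)\|\le CM^{-1/2}$. So, for fixed $Q$, each entry of $\hat\psi(Q)-\psi(Q)$ is a linear combination, with coefficients $O(M^{-1/2})$, of a fixed number of sums of $M$ centered, integrable, i.i.d.\ variables. By the strong law of large numbers, $U$ and $\|\mathcal W\|$ are $o(\sqrt M)$ almost surely. Now \eqref{eq:basic} and \eqref{eq:crude} give $(c\sqrt M-\|\mathcal W\|)\|\hat Q-\bar Q\|_F\le2U$.
\end{proof}

Two remarks relate these results to the closest earlier ones.

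\begin{remark}
The hypotheses of \cite[Thm.~2]{source} imply those of Corollary~\ref{cor:random}. There $\ell=0$, the process noise has covariance $B\Sigma_wB^\top$ with $\Sigma_w\succ0$, and the trials of maximal length satisfy case (a) of Assumption~\ref{ass:excitation}. Unlike the estimator of \cite{source}, the estimator \eqref{eq:estimator} needs neither $\Sigma_w$ nor $\varphi$, and its number of variables does not grow with $\nu$.
\end{remark}

\begin{remark}
The model of \cite{indef} also allows a drift, a linear cost term and vanishing process noise, which we do not treat. With known covariances, it permits white observation noise at horizon $n+1$, whereas we require $\kappa+2$. For unknown covariances, the extra step cannot be removed in general. Take $n=m=\kappa=1$, $\nu=2$, $r=0$, and centered nondegenerate Gaussian variables. The law of $(y_1,y_2)$ is determined by $\var x_1+\var v$, $\Phi_1\var x_1$ and $\Phi_1^2\var x_1+\var w+\var v$, where $\Phi_1=A/(1+B^2\bar Q)$. Any small change of $\bar Q$ can be offset by changing the three variances.
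\end{remark}

\section{Consequences for experiments}

Since $\|\cdot\|_{\cI}$ does not involve $\bar Q$, it can be evaluated before any measurement is taken. We do this analytically for two classes of references and for the set-up of \cite{source}. Below, a \emph{rate} is the order of the upper bound in Theorem~\ref{thm:upper} or~\ref{thm:consistency}. It is minimax optimal under the hypotheses of Theorem~\ref{thm:lower}.

\subsection{Feasible and exciting references}

Call a reference \emph{feasible} if $r_{t+1}-Ar_t\in\operatorname{Im}B$ for all $s\le t<\nu$. Let $e_1,\dots,e_n$ be the standard basis of $\mR^n$.

\begin{proposition}
Let Assumption~\ref{ass:system} hold, and let $\|r_t^i\|\le b$.
\begin{enumerate}
\item Suppose that $m<n$ and all references are feasible. Then $\Lambda=0$. Moreover, if $L=L_0+L_1$ with $L_0\in\ker\alpha$ and $L_1\perp\ker\alpha$, then $\|L\|_*\asymp M^{-1/2}\|L_0\|_F+T^{-1/2}\|L_1\|_F$.
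\item Suppose that $r^i_t=e_q$ when $t\equiv q\kappa\pmod{n\kappa}$, $q=1,\dots,n$, and that $r^i_t=0$ otherwise. Then $M+\Lambda\asymp T$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case $Pd^i_t=0$ for all $P\in\mathcal P$, so $\Lambda=0$. Decompose $\Delta=\Delta_0+\Delta_1$ in the same way as $L$. Then $\|\alpha(\Delta)\|_F\asymp\|\Delta_1\|_F$, and $\|\Delta_0\|_{\cI}^2\le CM\|\Delta_0\|_F^2$ by \eqref{eq:kernel} and \eqref{eq:defect}. With \eqref{eq:norm} and \eqref{eq:crude}, this gives $\|\Delta\|_{\cI}^2\asymp M\|\Delta_0\|_F^2+T\|\Delta_1\|_F^2$. The claim follows by duality.

In the second case, for each $t\le\nu-\kappa$ we have $\beta_t(\Delta)=G_j^\top\Delta e_q$ for a pair $(j,q)$ determined by $t$. Over $n\kappa$ consecutive times, every pair occurs once. These times contribute $\|[G_1,\dots,G_\kappa]^\top\Delta\|_F^2\ge c\|\Delta\|_F^2$. Since also $\cI_i(\Delta)\ge\|\Delta\|_F^2$, we get $\cI_i(\Delta)\ge cN_i\|\Delta\|_F^2$. Now apply \eqref{eq:weakest} and \eqref{eq:crude}.
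\end{proof}

With feasible references, longer trials therefore do not improve the rate on $\ker\alpha$, a space of dimension $(n-m)(n-m+1)/2$. With the pulsed reference, the whole weight is estimated at rate $T^{-1/2}$, even from a single trial.

\subsection{The elbow-tracking set-up}

The device in \cite{source} is a double integrator with sampling period $h$ and moment of inertia $J$:
\[
A=\begin{bmatrix}1&h\\0&1\end{bmatrix},\qquad B=\frac1J\begin{bmatrix}h^2/2\\h\end{bmatrix},\qquad\kappa=2 .
\]
Here $\mathcal P$ is spanned by $P=ee^\top$ with $e=[1,-h/2]^\top$, and
\[
\Delta_P=-h\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Diagonal matrices are orthogonal to $\Delta_P$. Hence the position weight $\bar Q_{11}$ and the velocity weight $\bar Q_{22}$ are estimated at rate $T^{-1/2}$ for all bounded references. The cross weight $\bar Q_{12}$ is estimated at rate $(M+\Lambda)^{-1/2}$. Since $e^\top G_2\ne0$,
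\[
\Lambda\asymp\sum_i\sum_{t=s_i+1}^{\nu-1}\Big(r^i_{t+1,1}-r^i_{t,1}-\frac h2\big(r^i_{t,2}+r^i_{t+1,2}\big)\Big)^2 .
\]
Long trials thus improve the rate for $\bar Q_{12}$ only when the target velocity disagrees with the motion of the target position. The reference in \cite{source} is generated by the dynamics, so $\Lambda=0$ there. In contrast, $r_t=[\sin\omega t,0]^\top$ with fixed $\omega\in(0,\pi)$ gives $M+\Lambda$ of order $T$.

The simulation in \cite{source} starts every trial with zero velocity, so it lies outside the persistent excitation assumption of that paper. All its trials have at least $80$ samples, and so they satisfy case (b) of Assumption~\ref{ass:excitation}.

\section{Conclusion and future work}

Under Assumptions~\ref{ass:system}--\ref{ass:excitation}, one explicit norm describes how the number of trials, their lengths and the references contribute to inverse linear-quadratic tracking.
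\begin{enumerate}
\item A convex least-squares estimator that uses no noise covariances has bounded expected error in this norm, uniformly in the horizons and in the number of trials.
\item For Gaussian process noise, its rate is minimax optimal for every linear functional of the weight, on any ball of admissible weights. Uniform consistency on such a ball is possible exactly when $M+\Lambda\to\infty$.
\item For underactuated systems, feasible references give the slowest rate $M^{-1/2}$, and a simple pulsed reference gives the fastest rate $T^{-1/2}$.
\end{enumerate}
The bounds match only up to constants, and we have not tracked how these depend on the dimension or on the conditioning of the system. Sharp constants, an unknown control weight and a numerical evaluation are left for future work.

\end{document}
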